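# A Short Proof of Approximate Counterfactual Fairness Using Row and Column Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions that fail a fairness audit are often repaired by randomly overriding some of them. The override probabilities are learned from data, so one needs to know that the repair also works in the population. For counterfactual fairness on principal strata, the main theorem of *Counterfactual Fairness Using Principal Stratification* bounds the remaining unfairness by $O_P(n^{-1/2})$. We prove this theorem by moving mass in a $4\times4$ table, first within columns and then within rows. The proof needs neither convergence of the learned parameters nor any theory of linear programs. It gives a finite-sample inequality with the best constant and improves the rate to $O_P(n^{-1})$. Separately, we solve the post-processing program in closed form and deduce the companion theorem on parameter estimation. Examples show that our fairness bound is sharp and that the companion theorem needs a qualification when the optimum is not unique.

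## 1 INTRODUCTION

A prediction rule that is already deployed can be hard to retrain. Post-processing changes only its output [Hardt et al., 2016]. Because the change is fitted to a sample, sampling error may leave some unfairness behind.

Kusner et al. [2017] formulate fairness through interventions on a protected attribute. Anonymous [n.d.], henceforth the source paper, imposes the requirement only on the principal strata [Frangakis and Rubin, 2002] in which the attribute leaves the outcome unchanged; see also Li et al. [2025]. The source paper chooses an adjustment by linear programming. Its Theorem 2 says that the estimated adjustment converges at rate $n^{-1/2}$. Its Theorem 3, the guarantee announced in its abstract, says that the adjusted prediction is approximately fair. We call the latter the main theorem.

The closest earlier analysis is that of Mishler et al. [2021] for counterfactual equalized odds. They control the optimal value of an estimated program using Shapiro [1991], and they also bound the excess unfairness of its solution. We borrow their strategy of passing from estimated constraints to true ones. Their constraints, however, are explicit inequalities in identified quantities. Here the constraint asserts that a certain unobserved joint distribution exists, so a nearby distribution with the true margins must be found. The general error bound of Hoffman [1952] would supply one, as would the rounding lemma of Altschuler et al. [2017, Lemma 7].

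We construct this distribution directly, by applying the classical maximal coupling idea [Lindvall, 1992] to each margin in turn. Neither of those general results is needed, and neither is the source paper's Theorem 2. The whole proof is in Section 3.1. The text of the source paper available to us prints no proofs of its Theorems 2 and 3, and we have not seen the proofs of Li et al. [2025]. Our claim of simplicity therefore rests on the brevity of the argument and its lack of prerequisites, rather than on a line-by-line comparison.

For completeness, Sections 3.2 and 3.3 give an elementary proof of the estimation theorem as well. They use the instrumental inequalities of Pearl [1995], which characterize the binary instrumental variable model [Balke and Pearl, 1997]. Kwon and Roth [2024] relate such inequalities to effects within principal strata. We prove everything we use about them.

## 2 FAIRNESS AND POST-PROCESSING USING TABLES

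The attribute $A$, the outcome $Y$ and the prediction $S$ are binary, with potential values $Y(a)$ and $S(a)$. Write
$$p_a(s,y)=\mathrm{pr}(S=s,Y=y\mid A=a),\qquad p=(p_0,p_1).$$
These are the $p'_{sya}$ of the source paper. The norm $\|\cdot\|_1$ of a pair sums over all eight entries, and $|\cdot|$ is the Euclidean norm.

A *table* $w$ is a probability distribution on a $4\times4$ array whose rows are the values of $(S(0),Y(0))$ and whose columns are the values of $(S(1),Y(1))$. The entry in row $(s_0,y_0)$ and column $(s_1,y_1)$ is also written $w_{s_0s_1y_0y_1}$. A table has *margins* $q=(q_0,q_1)$ if its row sums are $q_0$ and its column sums are $q_1$. Under unconfoundedness, with covariates suppressed as in the source paper, the true table has margins $p$.

Put $\tau'_y=w_{01yy}-w_{10yy}$. The two fairness notions of the source paper take the following form.

**Definition 1** *A table is fair within each unaffected stratum if $f(w)=0$, where $f(w)=(\tau'_0,\tau'_1)$.*

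**Definition 2** *A table is fair on the union of the unaffected strata if $f(w)=0$, where $f(w)=\tau'_0+\tau'_1$.*

In both cases $f$ is linear in $w$, with the coefficients in Table 1. Every statement below holds for both definitions.

Table 1: The coefficients of $f$. For Definition 1, $e_0,e_1$ are the standard basis of $\mathbb R^2$. For Definition 2, $e_0=e_1=1$. Each row and each column has a single nonzero coefficient, of norm one.

| | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $(0,0)$ | $0$ | $e_0$ | $0$ | $0$ |
| $(1,0)$ | $-e_0$ | $0$ | $0$ | $0$ |
| $(0,1)$ | $0$ | $0$ | $0$ | $e_1$ |
| $(1,1)$ | $0$ | $0$ | $-e_1$ | $0$ |

The source paper measures unfairness by minimizing $g(w)=|f(w)|^2$ over the compatible tables, which form a nonempty compact set:
$$\alpha(q)=\min\{|f(w)|^2: w\text{ has margins }q\}.$$

An *adjustment* is a vector $\varepsilon=(\varepsilon_{ab})\ge0$ with $\varepsilon_{a0}+\varepsilon_{a1}\le1$. In group $a$, it replaces the prediction by $b$ with probability $\varepsilon_{ab}$. This turns $p$ into $p^\varepsilon$, where
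$$p_a^\varepsilon(s,y)=(1-\varepsilon_{a,1-s})\,p_a(s,y)+\varepsilon_{as}\,p_a(1-s,y).\tag{1}$$
Call $\varepsilon$ *feasible for $p$* if some table with margins $p^\varepsilon$ has $f=0$. The post-processing program, numbered (9) in the source paper, is
$$\text{minimize }\|\varepsilon\|_1\text{ over the adjustments feasible for }p.\tag{2}$$
Its solution set $E(p)$ is nonempty, because the feasible set is compact and contains the adjustment that sets every prediction to zero.

In practice, $p$ is replaced by a pair $\hat p$ of estimated distributions, and one picks $\hat\varepsilon\in E(\hat p)$. The unfairness left in the population is
$$\hat\alpha^*=\alpha(p^{\hat\varepsilon}).$$
The main theorem asserts that $\|\hat p-p\|_1=O_P(n^{-1/2})$ implies $\hat\alpha^*=O_P(n^{-1/2})$.

## 3 FAIRNESS GUARANTEE AND ESTIMATION

### 3.1 APPROXIMATE FAIRNESS

The estimated program already provides a fair table, whose only defect is that its margins are slightly wrong. Correcting them proves the main theorem in a stronger form.

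**Theorem 1** *For all $p$ and $\hat p$, and every $\hat\varepsilon$ feasible for $\hat p$,*
$$\alpha(p^{\hat\varepsilon})\le\tfrac14\|\hat p-p\|_1^2.$$
*In particular, if $\|\hat p-p\|_1=O_P(n^{-1/2})$, then $\hat\alpha^*=O_P(n^{-1})$, and hence $\hat\alpha^*=O_P(n^{-1/2})$.*

*Proof.* Put $q=p^{\hat\varepsilon}$ and $\hat q=\hat p^{\hat\varepsilon}$. The map (1) is multiplication by a stochastic matrix, so the triangle inequality gives $\|\hat q-q\|_1\le\|\hat p-p\|_1$.

By feasibility, there is a table with margins $\hat q$ and $f=0$. Compare its row sums with $q_0$. The total surplus of the rows that are too heavy and the total deficit of those that are too light both equal $\frac12\|\hat q_0-q_0\|_1$. Move the surplus into the light rows, keeping each piece of mass in its own column. The row sums become $q_0$, and the column sums do not change. In the same way, correct the column sums by moving mass $\frac12\|\hat q_1-q_1\|_1$ within rows. The result is a table $w$ with margins $q$.

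Two coefficients in the same row or column of Table 1 are at distance at most one. Moving mass $t$ within a row or column therefore changes $f$ by at most $t$ in norm. Since $f$ started at zero,
$$\sqrt{\alpha(q)}\le|f(w)|\le\tfrac12\|\hat q-q\|_1\le\tfrac12\|\hat p-p\|_1.\qquad\blacksquare$$

This completes the proof of the main theorem. It allows zero probabilities and multiple optima, and it does not even require $\hat\varepsilon$ to be optimal.

### 3.2 EVALUATION USING FOUR INEQUALITIES

To study $\hat\varepsilon$ itself, we first compute $\alpha$. For $z=(s,y)$, let $\bar z=(1-s,y)$, so that the cells with nonzero coefficients in Table 1 are the four cells $(z,\bar z)$. Define
$$\delta_z(q)=q_0(z)+q_1(\bar z)-1.$$
The conditions $\delta_z\le0$ are the instrumental inequalities. Since $q_0$ and $q_1$ each have total mass one,
$$\delta_z(q)+\delta_{z'}(q)\le0\qquad\text{for }z\ne z'.\tag{3}$$
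Thus at most one of the four conditions can fail, as noted by Wang et al. [2017].

**Proposition 1** *For every pair of distributions $q$, we have $\sqrt{\alpha(q)}=\max\{0,\max_z\delta_z(q)\}$.*

*Proof.* For a table $w$ with margins $q$, let $R_z$ be the mass lying in neither row $z$ nor column $\bar z$. Inclusion–exclusion gives
$$\delta_z(q)=w(z,\bar z)-R_z.$$

For the lower bound, fix $z=(s,y)$. Let $h=(-1)^s\tau'_y$ under Definition 1, and $h=(-1)^s(\tau'_0+\tau'_1)$ under Definition 2. The cell $(z,\bar z)$ has coefficient $1$ in $h$. Every cell with coefficient $-1$ has $S(0)=1-s$ and $S(1)=s$, so it is counted in $R_z$. Hence $|f(w)|\ge h\ge\delta_z(q)$.

For the upper bound, choose $w$ with margins $q$ to minimize $\sum_z w(z,\bar z)$. If the minimum is zero, then $f(w)=0$. Otherwise, take $z$ with $w(z,\bar z)>0$. Suppose a cell $(i,j)$ with $i\ne z$ and $j\ne\bar z$ had positive mass. Shifting the same small mass from $(z,\bar z)$ to $(z,j)$ and from $(i,j)$ to $(i,\bar z)$ would preserve the margins and lower the sum. Therefore $R_z=0$. The other three cells $(z',\bar z')$ are then empty, and $|f(w)|=w(z,\bar z)=\delta_z(q)$. $\blacksquare$

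The shift used here is the usual exchange step for transportation problems. Proposition 1 shows that, under either definition, $\varepsilon$ is feasible for $p$ exactly when $\delta_z(p^\varepsilon)\le0$ for all $z$.

### 3.3 OPTIMAL ADJUSTMENT AND ITS ESTIMATION

Only one inequality ever needs repair, so program (2) can be solved by hand.

**Proposition 2** *If $\delta_z(p)\le0$ for all $z$, then $E(p)=\{0\}$. Otherwise, let $z=(s,y)$ be the unique index with $\delta_z(p)>0$, and put*
$$u=p_0(z),\qquad v=p_1(\bar z),\qquad m(p)=\frac{u+v-1}{\max\{u,v\}}.$$
*Then $E(p)$ consists of the vectors $\varepsilon\ge0$ with $\|\varepsilon\|_1=m(p)$ that vanish outside the coordinate $\varepsilon_{0,1-s}$ if $u>v$, outside $\varepsilon_{1s}$ if $v>u$, and outside these two coordinates if $u=v$.*

*Proof.* In the first case, $\varepsilon=0$ is feasible. In the second, (1) gives
$$\begin{aligned}
\delta_z(p^\varepsilon)&=\delta_z(p)-u\,\varepsilon_{0,1-s}-v\,\varepsilon_{1s}+p_0(\bar z)\,\varepsilon_{0s}+p_1(z)\,\varepsilon_{1,1-s}\\
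&\ge\delta_z(p)-\max\{u,v\}\,\|\varepsilon\|_1,
\end{aligned}$$
with equality exactly when $\varepsilon$ vanishes outside the stated coordinates. Feasibility therefore requires $\|\varepsilon\|_1\ge m(p)$, and a feasible vector of norm $m(p)$ has the stated form.

Conversely, a vector of the stated form is an adjustment, since $m(p)\le1$. It has $\delta_z(p^\varepsilon)=0$, so the other three inequalities hold by (3). $\blacksquare$

The estimation rate can now be read from the formula.

**Theorem 2** *For every $p$, there is $r>0$ such that, whenever $\|\hat p-p\|_1<r$ and $\hat\varepsilon\in E(\hat p)$,*
$$\min_{\varepsilon^*\in E(p)}\|\hat\varepsilon-\varepsilon^*\|_1\le2\|\hat p-p\|_1.$$
*Hence the left-hand side is $O_P(n^{-1/2})$ if $\|\hat p-p\|_1$ is.*

*Proof.* Suppose first that $\delta_z(p)\le0$ for all $z$. Then $\delta_z(\hat p)\le\|\hat p-p\|_1$ for all $z$. Either $\hat\varepsilon=0$, or $\|\hat\varepsilon\|_1=m(\hat p)$. In the latter case $\hat u+\hat v>1$, so the denominator of $m(\hat p)$ exceeds $1/2$, and the bound follows.

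Now suppose that $\delta_z(p)>0$. Choose $r$ so that this inequality, and any strict inequality between $u$ and $v$, also hold for $\hat p$. By Proposition 2, the vector $\hat\varepsilon\,m(p)/m(\hat p)$ lies in $E(p)$. Its distance from $\hat\varepsilon$ is $|m(\hat p)-m(p)|$. As a function of $(u,v)$, $m$ is continuous and symmetric on the convex set $\{u,v\le1,\ u+v>1\}$. On the part where $u\ge v$, its partial derivatives are $(1-v)/u^2$ and $1/u$, both in $[0,2]$. Thus $|m(\hat p)-m(p)|\le2\|\hat p-p\|_1$.

The last assertion follows because $\|\hat p-p\|_1<r$ with probability tending to one. $\blacksquare$

When the minimizer $\varepsilon^*$ is unique, as the notation of the source paper presumes, this gives its Theorem 2. Uniqueness fails exactly when $p_0(z)=p_1(\bar z)>1/2$ for some $z$. The next section shows that the distance to $E(p)$ cannot then, in general, be replaced by the distance to a fixed minimizer.

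## 4 EXAMPLES

Table 2 takes its numbers from Table 4 of the source paper, and we treat them as the true $p$. Below, sample frequencies refer to independent, identically distributed observations with $0<\mathrm{pr}(A=1)<1$.

Table 2: A pair of distributions that violates one instrumental inequality.

| $(s,y)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $p_0$ | 0.53 | 0.11 | 0.04 | 0.32 |
| $p_1$ | 0.90 | 0.03 | 0.02 | 0.05 |

For $z=(1,0)$, we have $u=0.11$, $v=0.90$ and $\delta_z(p)=0.01$. Thus $\alpha(p)=10^{-4}$, and the optimal adjustment has the single nonzero coordinate $\varepsilon^*_{11}=1/90$.

**Sharpness of the constant** Obtain $\hat p$ by moving mass $0.01$ from $p_1(0,0)$ to $p_1(1,0)$. Then $\delta_z(\hat p)=0$, so $\hat\varepsilon=0$ by (3) and Proposition 2. Hence $\hat\alpha^*=10^{-4}=\frac14(0.02)^2$, and Theorem 1 holds with equality.

**Sharpness of the rate** Now let $\hat p$ consist of sample frequencies. With probability tending to one, the only nonzero coordinate of $\hat\varepsilon$ is $\hat\varepsilon_{11}=(\hat u+\hat v-1)/\hat v$, and then
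$$\delta_z(p^{\hat\varepsilon})=u-1+v(1-\hat u)/\hat v.$$
This expression vanishes at $(\hat u,\hat v)=(u,v)$ and has nonzero gradient there. By the delta method, $\sqrt n\,\delta_z(p^{\hat\varepsilon})$ has a centered, nondegenerate normal limit. Proposition 1 then shows that $\hat\alpha^*$ is not $o_P(n^{-1})$.

**Multiple optima** Instead, take $p_0(0,0)=p_1(1,0)=0.7$, with the other six entries equal to $0.1$. Then $E(p)$ is the segment on which $\varepsilon_{01}+\varepsilon_{10}=4/7$ and the other coordinates vanish. For sample frequencies, the central limit theorem shows that the events $\hat u>\hat v$ and $\hat u<\hat v$ each have probability tending to $1/2$. On these two events, $\hat\varepsilon$ approaches opposite ends of the segment, so it converges in probability to no fixed $\varepsilon^*$. Theorem 1 still applies. Approximate fairness therefore holds even where the estimated adjustment has no fixed limit.

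## 5 CONCLUSION

The approximate fairness theorem follows from correcting the row sums and then the column sums of the estimated table. The argument uses only that the adjustment is a stochastic map and that each row and column carries one nonzero coefficient, of norm one. It therefore applies unchanged when $Y$ takes any finite number of values, with $f=(\tau'_y)_y$ or $f=\sum_y\tau'_y$.

The guarantee has the same meaning as in the source paper. A small $\hat\alpha^*$ says that the adjusted population distribution is compatible with a nearly fair table. It does not certify that the true, unobserved table is nearly fair.

## References

Jason Altschuler, Jonathan Weed, and Philippe Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1705.09634.

Anonymous. Counterfactual fairness using principal stratification. Manuscript, n.d.

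Alexander Balke and Judea Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92:1171–1176, 1997.

Constantine Frangakis and Donald B. Rubin. Principal stratification in causal inference. *Biometrics*, 58(1):21–29, 2002.

Moritz Hardt, Eric Price, and Nati Srebro. Equality of opportunity in supervised learning. In *Advances in Neural Information Processing Systems*, pages 3315–3323, 2016.

Alan J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

Matt J. Kusner, Joshua Loftus, Chris Russell, and Ricardo Silva. Counterfactual fairness. In *Advances in Neural Information Processing Systems*, pages 4066–4076, 2017.

Soonwoo Kwon and Jonathan Roth. Testing mechanisms. *arXiv preprint arXiv:2404.11739*, 2024.

Haoxuan Li, Zeyu Tang, Zhichao Jiang, Zhuangyan Fang, Yue Liu, Zhi Geng, and Kun Zhang. Fairness on principal stratum: A new perspective on counterfactual fairness. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267:35909–35921, 2025.

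Torgny Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

Alan Mishler, Edward H. Kennedy, and Alexandra Chouldechova. Fairness in risk assessment instruments: Post-processing to achieve counterfactual equalized odds. In *Conference on Fairness, Accountability, and Transparency*, 2021. arXiv:2009.02841.

Judea Pearl. On the testability of causal models with latent and instrumental variables. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 1995. arXiv:1302.4976.

Alexander Shapiro. Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30:169–186, 1991.

Linbo Wang, James M. Robins, and Thomas S. Richardson. On falsification of the binary instrumental variable model. *Biometrika*, 104(1):229–236, 2017.
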